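# A Short Convergence Proof for the First-Order Constraint Linearization Method with Bounded Multipliers

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We give a short, self-contained proof of the global convergence theorem of Torrisi et al. for the projected gradient and constraint linearization method with an $\ell_p$ merit function. We assume finitely many critical points, bounded iterates, directions and multipliers, full-rank constraint gradients at the iterates, and gradient step sizes in a compact subset of $(0,\infty)$. Then the whole primal sequence converges to a critical point, and the multipliers converge if that point has a unique multiplier.**

**The proof uses no second derivative, Lipschitz constant or lower bound on the line-search step size. Three of the conditions above are only implicit in the original statement, and examples show that none of them can be dropped.**

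## I. Introduction

The projected gradient and constraint linearization method [1], [2] was designed for nonlinear Model Predictive Control. It can be viewed as Sequential Quadratic Programming (SQP) with a multiple of the identity as Hessian. Globalizing such iterations by a line search on an exact penalty function goes back to Pshenichnyi [3] and Han [4]. For the $\ell_p$ penalty, the main theorem of Torrisi et al. [1, Theorem 7] asserts that the iterates and multipliers converge to a Karush-Kuhn-Tucker (KKT) pair.

The argument in [1] bounds the line-search step size from below by means of a quadratic upper bound on the merit function. Later analyses of related methods do the same [5]–[8]. In this paper, that stage is removed. The Armijo condition shows directly that the distance between consecutive iterates vanishes. We use this one fact twice: it forces the search directions to vanish, and it prevents the iterates from moving between critical points.

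The tools are classical. Examining the last rejected Armijo trial under mere continuity of the gradient is standard for smooth objectives [9, Ch. 14], [10], [11, Prop. 1.2.1], and backtracking for composite nonsmooth functions is studied in [12]. The passage from vanishing steps to a single limit is due to Ostrowski [13], and is applied to unconstrained backtracking in [14]. Our contribution is to arrange these ideas into a direct proof of the constrained theorem, and to make its hypotheses precise.

## II. The optimization algorithm

Consider the problem
$$\min_{z\in\mathbb R^n} J(z)\quad\text{s.t. } h(z)=0, \tag{1}$$
where $J:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are continuously differentiable. (Two continuous derivatives are required in [1].) A point $z^\star$ is *critical*, with *multiplier* $\nu^\star$, if
$$\nabla J(z^\star)+\nabla h(z^\star)\nu^\star=0,\qquad h(z^\star)=0. \tag{2}$$
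As in [1], we assume throughout that there are finitely many critical points. We write $\|\cdot\|$ for the Euclidean norm.

Fix $p,q\in[1,\infty]$ with $1/p+1/q=1$, and constants $\sigma\in(0,1)$, $0<\tau_1<\tau_2<1$ and $\varepsilon_1>0$. The merit function is
$$\gamma(z,\rho):=J(z)+\rho\|h(z)\|_p .$$

**Algorithm 1** ([1, Algorithm 2]). Given $z_0$ and $\rho_{-1}\ge0$, repeat for $i=0,1,\dots$:

1. Choose a gradient step size $\alpha_i>0$ and project $-\alpha_i\nabla J(z_i)$ onto the linearized constraints. The projection $d_i$ and its multiplier $\nu_i$ solve
$$d_i/\alpha_i+\nabla J(z_i)+\nabla h(z_i)\nu_i=0, \tag{3a}$$
$$h(z_i)+\nabla h(z_i)^\top d_i=0. \tag{3b}$$
If $d_i=0$, stop.
2. Update the penalty parameter:
$$\rho_i:=\begin{cases}\rho_{i-1}&\text{if }\rho_{i-1}\ge\|\nu_i\|_q,\\ \|\nu_i\|_q+\varepsilon_1&\text{otherwise.}\end{cases} \tag{4}$$
3. Let $\phi_i(t):=\gamma(z_i+td_i,\rho_i)$, with right derivative $D\phi_i(0)$ at zero. Starting from $t=1$, test the Armijo condition
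$$\phi_i(t)\le\phi_i(0)+\sigma t\,D\phi_i(0). \tag{5}$$
After a rejected trial $\tilde t$, try any $t\in[\tau_1\tilde t,\tau_2\tilde t]$. Let $t_i$ be the first accepted trial.
4. Set $z_{i+1}:=z_i+t_id_i$.

We work under the following assumptions.

*Assumption 1:* Each $\nabla h(z_i)$ has full column rank, and the sequence $(\nu_i)$ is bounded.

*Assumption 2:* All the points $z_i$ and $z_i+d_i$ lie in a compact set $\Omega$.

*Assumption 3:* $0<\alpha_{\min}\le\alpha_i\le\alpha_{\max}<\infty$ for all $i$.

This is the setting of [1], with three points made explicit:

- Boundedness of $(\nu_i)$ is stated and used in [1] as a consequence of the rank condition. It does not follow from that condition, so we list it as a hypothesis.
- The $\alpha_i$ are described there as positive and bounded, which we read as Assumption 3. Section III-B treats the case without a lower bound.
- The theorem refers to *the* KKT pair associated with the limit, which presupposes a unique multiplier.

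Section IV shows that the statement is false if any one of these three is omitted.

### A. Global convergence via a step size bound

We first recall the route taken in [1]. A formula for $D\phi_i(0)$ is quoted from the literature and shown to give descent, and the penalty parameter is shown to settle (Lemmas 4 and 5 there). A second-order expansion then bounds $t_i$ from below (Lemma 6). Finally, a contradiction argument addresses $d_i\to0$. As written, that argument yields $\liminf\|d_i\|=0$, and convergence to a single point is not argued separately.

The textbook alternative for smooth objectives [11, Prop. 1.2.1] avoids second derivatives. It supposes a nonstationary cluster point, shows that $t_i\to0$ along a subsequence, and extracts a limiting direction to reach a contradiction. Convergence of the whole sequence then requires a further estimate on the step lengths, as in [14].

### B. Global convergence via the step length

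Starting from the step lengths makes both the step size bound and the contradiction argument unnecessary. We need only the following first-order expansion, which also provides the directional derivative.

*Lemma 1:* Under Assumptions 1 and 2, $\rho_i$ changes finitely many times. Moreover, with $\Delta_i:=\rho_i\|h(z_i)\|_p-\nabla J(z_i)^\top d_i$ and $t\in[0,1]$,
$$\phi_i(t)=\phi_i(0)-t\Delta_i+o(t\|d_i\|),\qquad \Delta_i\ge\|d_i\|^2/\alpha_i, \tag{6}$$
where $o(r)/r\to0$ as $r\to0$, uniformly in $i$. In particular, $D\phi_i(0)=-\Delta_i$. □

*Proof:* Each change in (4) raises $\rho_i$ by more than $\varepsilon_1$, to a value at most $\sup_j\|\nu_j\|_q+\varepsilon_1$. Hence there are finitely many changes.

We now drop the index. The gradients are uniformly continuous on a closed ball containing $\Omega$. The mean value theorem, applied componentwise, and (3b) therefore give, uniformly,
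$$J(z+td)=J(z)+t\nabla J(z)^\top d+o(t\|d\|),\qquad h(z+td)=(1-t)h(z)+o(t\|d\|).$$
Since $1-t\ge0$ and $\rho$ is bounded, substitution into $\gamma$ gives the expansion. Finally, (3), Hölder's inequality and $\rho\ge\|\nu\|_q$ give
$$\Delta=\|d\|^2/\alpha+\rho\|h(z)\|_p-\nu^\top h(z)\ge\|d\|^2/\alpha. \qquad\blacksquare$$

*Theorem 2:* Under Assumptions 1–3, Algorithm 1 either stops at a KKT pair, or its iterates converge to a critical point $z^\star$. In the latter case, every cluster point of $(\nu_i)$ is a multiplier of $z^\star$. In particular, if $z^\star$ has a unique multiplier $\nu^\star$, then
$$\lim_{i\to\infty}\|z_i-z^\star\|=\lim_{i\to\infty}\|\nu_i-\nu^\star\|=0. \qquad\square$$

*Proof:* If $d_i=0$, then (3) reduces to (2). Otherwise $D\phi_i(0)<0$, so every small $t$ satisfies (5) and the line search terminates. Consider an infinite run, and let $s_i:=\|z_{i+1}-z_i\|=t_i\|d_i\|$.

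*(i) The steps vanish.* Once $\rho_i$ has reached its final value $\rho$, (5) and (6) give
$$\gamma(z_i,\rho)-\gamma(z_{i+1},\rho)\ \ge\ \sigma s_i\|d_i\|/\alpha_i\ \ge\ \sigma s_i^2/\alpha_{\max}. \tag{7}$$
As $\gamma(\cdot,\rho)$ is bounded on $\Omega$, it follows that $s_i\to0$.

*(ii) The directions vanish.* If $t_i=1$, then $\|d_i\|=s_i$. If $t_i<1$, the last rejected trial $\tilde t_i$ has length $\tilde t_i\|d_i\|\le s_i/\tau_1$, which tends to zero. By (6), its rejection means that $(1-\sigma)\tilde t_i\Delta_i<o(\tilde t_i\|d_i\|)$. Dividing by $\tilde t_i\|d_i\|$, we obtain along these iterations
$$(1-\sigma)\frac{\|d_i\|}{\alpha_i}<\frac{o(\tilde t_i\|d_i\|)}{\tilde t_i\|d_i\|}\longrightarrow0 . \tag{8}$$
Thus $d_i\to0$ along the whole sequence.

*(iii) The iterates converge.* By Assumption 3, also $d_i/\alpha_i\to0$. Hence, by (3), every cluster point of the bounded sequence $(z_i,\nu_i)$ satisfies (2). Consequently $\|z_i-c_i\|\to0$, where $c_i$ is a critical point nearest to $z_i$. Since $s_i\to0$, we get $\|c_{i+1}-c_i\|\to0$. There are finitely many critical points, so $c_i$ is eventually a constant $z^\star$, and $z_i\to z^\star$.

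Every cluster point of the bounded sequence $(\nu_i)$ is then a multiplier of $z^\star$. If there is only one multiplier, $(\nu_i)$ converges to it. ■

This completes the proof of the main theorem. The next two sections concern only its hypotheses.

## III. The assumptions in practice

### A. Bounded multipliers via constraint regularity

Let Assumptions 2 and 3 hold, and suppose that $\nabla h$ has full column rank on the closure of the set of iterates. Uniform rank conditions of this kind are customary [6], [7]. By compactness, the smallest singular value of $\nabla h(z_i)$ is bounded away from zero. Since $\nabla h(z_i)\nu_i=-\nabla J(z_i)-d_i/\alpha_i$ is bounded, Assumption 1 holds. Full rank at the limit makes its multiplier unique, so Theorem 2 gives both primal and dual convergence.

### B. Vanishing gradient step sizes

The primal conclusion survives without $\alpha_{\min}$, provided that the $\alpha_i$ are not summable. The proof uses an interval-crossing argument of the kind found in [15].

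*Proposition 3:* Consider an infinite run satisfying Assumptions 1 and 2, with $0<\alpha_i\le\alpha_{\max}$. Then $(z_i)$ converges. If $\sum_i\alpha_i=\infty$, its limit is critical. □

*Proof:* Let $g_i:=\|d_i\|/\alpha_i$. Neither (7) nor (8) uses $\alpha_{\min}$. Thus $s_i\to0$, $\sum_i g_is_i<\infty$, and $g_i\to0$ along the iterations with $t_i<1$. By (3) and the boundedness of $(\nu_i)$, the cluster points of $(z_i)$ along any subsequence with $g_i\to0$ are critical.

Suppose that some coordinate of $z_i$ does not converge. Strictly between its lower and upper limits, choose a closed interval of length $\ell>0$ that contains this coordinate of no critical point. Let $I$ be the set of indices at which the coordinate lies in the interval. The interval is crossed infinitely often and $s_i\to0$, so each sufficiently late crossing contributes at least $\ell/2$ to $\sum_{i\in I}s_i$. This sum therefore diverges, and $\liminf_{i\in I}g_i=0$. We obtain a critical point with its coordinate in the interval, a contradiction.

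For the second claim, it suffices to show that $\liminf g_i=0$. This is already known if $t_i<1$ infinitely often. Otherwise $s_i=\alpha_ig_i$ eventually, so $\sum_i\alpha_ig_i^2<\infty$, and $\sum_i\alpha_i=\infty$ gives the claim. ■

## IV. Counterexamples

We show that none of the three conditions made explicit in Section II can be omitted. Take $n=m=1$, $\sigma=1/2$, $z_0=2$, and
$$J(z)=cz,\qquad h(z)=z^2-a,\qquad a,c\in\{0,1\}.$$
For $z>\sqrt a$, (3) gives
$$d=-\frac{h(z)}{2z},\qquad \nu=\frac{|d|/\alpha-c}{2z},\qquad 0<h(z+d)=d^2\le\frac{h(z)}4,$$
and $z+d>0$. Since $\Delta=\rho h(z)+c|d|$, we have $\phi(0)-\phi(1)\ge\frac34\Delta$, so the unit step is always accepted. Hence $z_i\downarrow\sqrt a$ for every choice of $(\alpha_i)$. The rank condition at the iterates and Assumption 2 hold, and there are at most two critical points.

*Unbounded multipliers:* Let $a=0$, $c=1$ and $\alpha_i=1$. Then $\nu_i=\frac14-\frac1{2z_i}\to-\infty$, and the limit $0$ is not critical.

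*No lower bound on the gradient step size:* Let $a=1$ and $c=0$, with $\alpha_i=1$ for even $i$ and $\alpha_i=|d_i|$ for odd $i$. The multipliers are bounded, $\sum_i\alpha_i=\infty$, and $z^\star=1$ has the unique multiplier $0$. Nevertheless, $\nu_i\to\frac12$ along the odd indices.

*Non-unique multiplier:* Let $a=c=0$, and let $\alpha_i$ alternate between $1$ and $2$. Assumptions 1–3 hold, but $\nu_i=1/(4\alpha_i)$ does not converge.

## V. Conclusion

Under Assumptions 1–3 and with finitely many critical points, convergence of the constraint linearization method follows from one first-order expansion, together with the Armijo test at the accepted trial and at the last rejected one. The argument covers every $p\in[1,\infty]$ and needs only continuously differentiable data. It gives convergence of the whole primal sequence, and of the multipliers when the limit has a unique multiplier.

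## References

[1] G. Torrisi, S. Grammatico, D. Frick, T. Robbiani, R. S. Smith, and M. Morari, "Low-complexity first-order constraint linearization methods for efficient nonlinear MPC," *Proc. IEEE Conference on Decision and Control*, pp. 4376–4381, 2017.

[2] G. Torrisi, S. Grammatico, R. S. Smith, and M. Morari, "A projected gradient and constraint linearization method for nonlinear model predictive control," arXiv:1610.06834, 2016.

[3] B. N. Pshenichnyi, "Algorithms for the general problem of mathematical programming," *Kibernetika*, no. 5, pp. 120–125, 1970.

[4] S. P. Han, "A globally convergent method for nonlinear programming," *Journal of Optimization Theory and Applications*, vol. 22, no. 3, pp. 297–309, 1977.

[5] J. V. Burke and A. Engle, "Line search and trust-region methods for convex-composite optimization," arXiv:1806.05218, 2018.

[6] A. S. Berahas, F. E. Curtis, D. P. Robinson, and B. Zhou, "Sequential quadratic optimization for nonlinear equality constrained stochastic optimization," arXiv:2007.10525, 2020.

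[7] F. Oztoprak, R. Byrd, and J. Nocedal, "Constrained optimization in the presence of noise," arXiv:2110.04355, 2021.

[8] F. Goyens and F. Feppon, "The Riemannian landing method: From projected gradient flows to SQP," arXiv:2603.24309, 2026.

[9] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

[10] P. H. Calamai and J. J. Moré, "Projected gradient methods for linearly constrained problems," *Mathematical Programming*, vol. 39, pp. 93–116, 1987.

[11] D. P. Bertsekas, *Nonlinear Programming*, 2nd ed. Athena Scientific, 1999.

[12] J. V. Burke, "Descent methods for composite nondifferentiable optimization problems," *Mathematical Programming*, vol. 33, pp. 260–279, 1985.

[13] A. M. Ostrowski, *Solution of Equations and Systems of Equations*, 2nd ed. Academic Press, 1966.

[14] T. T. Truong and T. H. Nguyen, "Backtracking gradient descent method for general $C^1$ functions, with applications to deep learning," arXiv:1808.05160, 2018.

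[15] D. P. Bertsekas and J. N. Tsitsiklis, "Gradient convergence in gradient methods with errors," *SIAM Journal on Optimization*, vol. 10, no. 3, pp. 627–642, 2000.
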